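# The Exact $L^2$ Accuracy Limit of Bounded Functional Calculus for the Periodic Darcy Operator without Coefficient Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks made of heat layers and pointwise products approximate the Darcy operator $(a,f)\mapsto u$ uniformly over coefficients with bounded derivatives. We ask what such networks achieve when only $\alpha\le a\le\beta$ is assumed, and whether other functions of the Laplacian do better. We work on the torus $\mathbb T^d$, $d\ge2$, with scalar channels, inputs $(a,f)$, and mean-zero data in the unit ball of $L^2$. Let $\gamma_n$ be the error of best uniform approximation of $1/x$ on $[\alpha,\beta]$ by polynomials of degree $n$. For heat networks of arbitrary size, the infimum of the worst-case error is exactly $\gamma_1$ in $L^2$ and exactly $\gamma_0$ in $\dot H^1$. If all bounded functions of the Laplacian are admitted as layers, the infimum in $L^2$ is exactly $\gamma_2$, and wave layers suffice to approach it. The lower bound uses Gallai's theorem from Ramsey theory. For any given network, that theorem supplies frequencies at which the network confuses two laminates realising the upper and the lower Hashin–Shtrikman bound. If $\cos x_j$ and $\sin x_j$ are supplied as further inputs, wave networks reach every accuracy in $\dot H^1$ over all measurable coefficients with these bounds, while the limits for heat networks are unchanged.

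## 1. Introduction

### 1.1. The question

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, carry the normalised Lebesgue measure, and put $L=-\Delta$. Fix $0<\alpha<\beta$, and let $\mathcal A$ be the set of measurable $a$ with $\alpha\le a\le\beta$. For mean-zero $f\in L^2$, write $G(a,f)$ for the mean-zero weak solution of $-\operatorname{div}(a\nabla u)=f$. We write $\|\cdot\|$ for the $L^2$ norm and $\|u\|_1=\|\nabla u\|$ for the $\dot H^1$ norm.

Let $\mathcal F$ be a family of bounded real Borel functions on $[0,\infty)$. Following Hanrahan [Han], an *$\mathcal F$-network* is a finite composition of three kinds of operations on real scalar channels: layers $\psi(L)$ with $\psi\in\mathcal F$, pointwise products, and pointwise affine maps with constant coefficients. We consider four families.

- $\mathcal F_{\rm heat}$ consists of the finite sums $\sum_jc_je^{-t_j\lambda}$ with $t_j>0$.
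- $\mathcal F_{\rm mix}$ consists of $\mathcal F_{\rm heat}$ and the resolvents $s/(1+s\lambda)$, $s>0$.
- $\mathcal F_{\rm wave}$ consists of $\mathcal F_{\rm heat}$, the functions $\cos(s\sqrt\lambda)$ and $\sin(s\sqrt\lambda)$, and $\lambda^{-1/2}\mathbf 1_{\lambda\ge1}$.
- $\mathcal F_{\rm all}$ consists of all bounded real Borel functions.

It is proved in [Han] that the first two families approximate $G$ to every accuracy, uniformly over coefficients with a prescribed bound on their derivatives. The network depends on that bound, although the iteration it imitates converges at a rate determined by $\alpha$ and $\beta$ alone. One may therefore hope that better layers would remove the regularity assumption.

*How accurate can a single network be on the whole of $\mathcal A$, and how does the answer depend on $\mathcal F$?*

Every network is defined on smooth inputs. For $Y=L^2$ or $Y=\dot H^1$ we therefore set
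$$
\mathcal E_Y(\mathcal F)=\inf_N\ \sup_{a,f}\ \|N(a,f)-G(a,f)\|_Y .
$$
Here $N$ runs over $\mathcal F$-networks of any size with inputs $(a,f)$, the coefficient $a\in\mathcal A$ is smooth, and $f$ is smooth with mean zero and $\|f\|\le1$. The networks in our upper bounds are defined, and satisfy the same estimates, for all $a\in\mathcal A$ and all mean-zero $f$ in the unit ball of $L^2$.

### 1.2. The mechanism: a bounded symbol cannot read every scale

If a frequency $u$ is much larger than a frequency $v$, then $|u+v|\approx|u|+v\cdot u/|u|$. A radial layer thus senses the angle between them through the variation of its symbol across a window of length $|v|$ at radius $|u|$.

Heat symbols are flat at infinity, so they lose the orientation of a fine laminate. Wave symbols vary across windows of unit length at every radius. They recover the angle between a fine oscillation and the slowly varying datum $f$.

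The solution also depends on the angles between oscillations of the coefficient at different fine scales. Finitely many bounded symbols, rounded to a given tolerance, define a finite colouring of the frequency lattice. By Gallai's theorem, some dilate of any finite pattern is monochromatic. If the coarser oscillations are placed on that dilated lattice, their angles with the finer one become invisible to the network.

### 1.3. Laplacian preconditioning and the Chebyshev errors

Let $R=L^{-1}$ on mean-zero functions, with $R1=0$, and put $T_au=-R\operatorname{div}(a\nabla u)$. The operator $T_a$ is self-adjoint on the mean-zero space $\dot H^1$, its spectrum lies in $[\alpha,\beta]$, and $G(a,f)=T_a^{-1}Rf$.

By a theorem of Chebyshev (see [KVZ, Section 2]), the best uniform approximation $p_n$ of degree $n$ to $1/x$ on $[\alpha,\beta]$ has error
$$
\gamma_n=\frac12\Big(\frac1\alpha-\frac1\beta\Big)\rho^n,\qquad \rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
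$$
Hence $n$ preconditioned steps with optimal weights give
$$
\|G(a,f)-p_n(T_a)Rf\|_1\le\gamma_n\|f\|\qquad(a\in\mathcal A).\tag{1.1}
$$
The approximation $p_0Rf$ does not use the coefficient at all.

### 1.4. Results

Throughout, $d\ge2$ and $0<\alpha<\beta$. The first result concerns the families of [Han].

**Theorem A (heat and resolvent layers).** *For $\mathcal F=\mathcal F_{\rm heat}$ and for $\mathcal F=\mathcal F_{\rm mix}$,*
$$
\mathcal E_{L^2}(\mathcal F)=\gamma_1,\qquad \mathcal E_{\dot H^1}(\mathcal F)=\gamma_0 .
$$
*Both values are unchanged if each network may also use finitely many fixed smooth functions as input channels.*

In the energy norm, then, no such network has a smaller worst-case error than $p_0Rf$. The main result determines how much any other choice of layers can gain in $L^2$.

**Theorem B (all bounded layers).**
$$
\mathcal E_{L^2}(\mathcal F_{\rm all})=\mathcal E_{L^2}(\mathcal F_{\rm wave})=\gamma_2=\frac{(\sqrt\beta-\sqrt\alpha)^3}{2\alpha\beta(\sqrt\alpha+\sqrt\beta)} .
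$$
*In the energy norm, $\gamma_2\le\mathcal E_{\dot H^1}(\mathcal F_{\rm all})\le\mathcal E_{\dot H^1}(\mathcal F_{\rm wave})\le\gamma_1$.*

In $L^2$, the entire bounded functional calculus, at unlimited depth and width, is thus worth exactly two preconditioned steps. Its advantage over ignoring the coefficient is the factor $\rho^2$, which tends to $1$ at high contrast. The lower bound also holds for all bounded Fourier multipliers that commute with the reflection $x_2\mapsto-x_2$, and with Lipschitz activations in place of products (Theorem 3.3).

The third result shows that breaking this symmetry removes the limit for wave layers. By Theorem A, it does not help heat layers.

**Theorem C (wave layers with coordinates).** *Let $n\ge0$ and $\varepsilon>\gamma_n$. There is an $\mathcal F_{\rm wave}$-network $N$ with inputs $a$, $f$ and $\cos x_j,\sin x_j$ $(1\le j\le d)$, performing $n$ approximate preconditioned steps, such that*
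$$
\|N(a,f)-G(a,f)\|_1\le\varepsilon\|f\|
$$
*for all $a\in\mathcal A$ and all mean-zero $f\in L^2$.*

### 1.5. What is new

(a) *Exact errors on the full ellipticity class.* The universal approximation theorems of [KLM, LLS] give uniform accuracy on compact sets of inputs. For the cell problem, [BKRST, Section 3.2] treats discontinuous coefficients uniformly on $L^2$-compact sets, and the full ellipticity class only on average. Lower bounds such as those of [LS] concern the size of a network. Theorems A and B give limits that hold at every size, with exact constants.

(b) *A lower bound without regularity of the symbols.* For smoothing layers, an obstruction follows from the standard comparison of two simple laminates. That comparison is unavailable for wave layers. The Ramsey argument needs only boundedness and one reflection symmetry.

(c) *One profile for both extremal composites.* We construct a function of four variables that realises either Hashin–Shtrikman bound, depending only on the directions assigned to two of its variables.

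Several ingredients are classical. The bounds are due to Hashin and Shtrikman [HS], and their attainment by rank-two laminates to Lurie and Cherkaev [LC] and to Murat and Tartar [Tar1]. See [Mil] for these bounds and their relation to moment problems. Lemmas 2.1 and 2.2 are versions of multiscale convergence and reiterated homogenisation [AB], proved here for the frequencies we need. The induction in Lemma 3.4 is of the type used by Deuber [Deu]. Lemma 5.2 is a finite-time form of the commutator of $\sqrt L$ with a function [Cal]. The idea that the directions of oscillation determine the second-order term in the contrast comes from H-measures [Tar2]. Iterating with Riesz transforms is the method of Moulinec and Suquet [MS].

### 1.6. What the results do not say

These are worst-case statements about continuum operators on the standard torus. The unfavourable coefficients depend on the network, and Gallai's theorem may place them at extremely high frequencies. Nothing is asserted about a fixed grid or about typical inputs. We do not claim that the infima are attained. We do not determine $\mathcal E_{\dot H^1}(\mathcal F_{\rm all})$ or $\mathcal E_{\dot H^1}(\mathcal F_{\rm wave})$ exactly.

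### 1.7. Organisation

Section 2 computes the limits of networks and of $G$ on multiscale coefficients. Sections 3 and 4 prove the lower bounds of Theorems B and A. Section 5 gives all upper bounds and proves Theorem C. Section 6 concludes, and the appendix contains two routine arguments.

## 2. From oscillating coefficients to limit problems

### 2.1. Setting and notation

We identify $\mathbb Z^2$ with $\mathbb Ze_1+\mathbb Ze_2\subset\mathbb Z^d$. All lower bounds use the single datum
$$
f_0(x)=\sqrt2\cos x_1 .
$$
It satisfies $Rf_0=f_0$ and $\|f_0\|=\|f_0\|_1=1$, so that
$$
|\langle w,f_0\rangle|\le\min\{\|w\|,\|w\|_1\}.\tag{2.1}
$$

A *multiplier network* is defined like an $\mathcal F$-network, except that its layers may be any bounded Fourier multipliers that preserve real functions. A *Lipschitz network* has the same layers, but uses globally Lipschitz pointwise functions of the channels instead of products. In either case, $\Psi\colon\mathbb Z^d\to\mathbb C^K$ denotes the list of the symbols of its layers.

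### 2.2. The limit of a network

Let $\iota_n\colon\mathbb Z^M\to\mathbb Z^d$ be additive maps. We call them *asymptotically injective* if, for each $\xi\ne0$, we have $\iota_n\xi\ne0$ for all large $n$. For a continuous function $H$ on $\mathbb T^M$ put $H^{[n]}(x)=H(\iota_n^{\mathsf T}x)$. This substitution turns the frequency $\xi$ into $\iota_n\xi$.

**Lemma 2.1 (Lifting).** *Let $N$ be a multiplier network or a Lipschitz network. Let $\iota_n$ be asymptotically injective, and suppose that $\Psi(\iota_n\xi)\to\Psi_\infty(\xi)$ for every $\xi$. Let $N_\infty$ be the same network on $\mathbb T^M$ with symbols $\Psi_\infty$. Then, for any tuple $H$ of smooth inputs and any smooth $\Phi$ on $\mathbb T^M$,*
$$
\langle N(H^{[n]}),\Phi^{[n]}\rangle\longrightarrow\langle N_\infty(H),\Phi\rangle .
$$

*Proof.* Let $N$ be a multiplier network, and let $N_n$ be the network on $\mathbb T^M$ with symbols $\Psi\circ\iota_n$. Work in the Banach algebra of absolutely convergent Fourier series. Operation by operation,
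$$
N(H^{[n]})=(N_n(H))^{[n]} .
$$
The layers of $N_n$ are uniformly bounded on this algebra, and they converge strongly by dominated convergence. Hence $N_n(H)\Phi\to N_\infty(H)\Phi$ in the algebra, and in particular uniformly. Finally, asymptotic injectivity gives $\int F^{[n]}\to\int F$ for every $F$ in the algebra. Lipschitz networks are treated in the appendix. ∎

### 2.3. The limit of the Darcy operator

Let $\nu_1,\nu_2$ be an orthonormal basis of the plane spanned by $e_1,e_2$. Let $A\colon\mathbb T^m\to[\alpha,\beta]$ be measurable, and let $\omega\in\{\nu_1,\nu_2\}^m$ be a list of directions.

For $c=1,2$, put $A^c_m=A$ and eliminate the variables from the last to the first:
$$
A^c_{i-1}=\begin{cases}\big(\int (A^c_i)^{-1}\,dy_i\big)^{-1}&\text{if }\omega_i=\nu_c,\\[2pt] \int A_i^c\,dy_i&\text{otherwise.}\end{cases}
$$
Set
$$
\sigma(A,\omega)=\sum_{c=1}^2(e_1\cdot\nu_c)^2A_0^c .
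$$
Both kinds of mean are $L^1$-continuous on functions with values in $[\alpha,\beta]$. Hence $\sigma(A,\omega)$ is $L^1$-continuous in $A$.

**Lemma 2.2 (Sequential laminates).** *Let $A$ be smooth. Let $u_n^1,\dots,u_n^m\in\mathbb Z^2$ satisfy*
$$
|u_n^1|\to\infty,\qquad |u_n^{i+1}|/|u_n^i|\to\infty,\qquad u_n^i/|u_n^i|\to\omega_i,
$$
*and put $a_n(x)=A(u_n^1\cdot x,\dots,u_n^m\cdot x)$. Then*
$$
\langle G(a_n,f_0),f_0\rangle\to1/\sigma(A,\omega).
$$
*If $m=1$ and $\omega_1=\nu_1=e_1$, then moreover $\|\nabla G(a_n,f_0)-a_n^{-1}\nabla f_0\|\to0$.*

*Proof.* Write $\sigma=\sigma(A,\omega)$. Put $E_0^c=1$, and define
$$
E_i^c=\begin{cases}E^c_{i-1}A^c_{i-1}/A^c_i&\text{if }\omega_i=\nu_c,\\ E^c_{i-1}&\text{otherwise.}\end{cases}
$$
Form the vector fields
$$
E_i=\sum_c(e_1\cdot\nu_c)E_i^c\,\nu_c,\qquad J_i=\sum_c(e_1\cdot\nu_c)A_i^cE_i^c\,\nu_c .
$$
They are smooth and depend only on $y_1,\dots,y_i$. By the definitions, $E_i-E_{i-1}$ is parallel to $\omega_i$, and $J_i-J_{i-1}$ is perpendicular to $\omega_i$. Both increments have mean zero in $y_i$. Moreover $E_0=e_1$, $J_0\cdot e_1=\sigma$ and $J_m=AE_m$.

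Let $\mathbb P$ be the orthogonal projection onto gradients. Its symbol is $k\otimes k/|k|^2$ for $k\neq0$ and vanishes at $k=0$. Put
$$
g=\sigma^{-1}\partial_1f_0,\qquad X_n(x)=g(x_1)\,E_m(u_n^1\cdot x,\dots,u_n^m\cdot x).
$$
A Fourier mode of the $i$-th increment contributes to $X_n$, or to $a_nX_n$, at a frequency
$$
\pm e_1+\sum_{t\le i}p_tu_n^t,\qquad p_i\ne0 .
$$
This frequency tends to infinity, and its direction tends to $\pm\omega_i$. The Fourier coefficients are absolutely summable, so dominated convergence gives, in $L^2$,
$$
X_n\rightharpoonup ge_1,\qquad (I-\mathbb P)X_n\to0,\qquad \mathbb P(a_nX_n)\to\mathbb P(gJ_0)=\nabla f_0 .
$$

The Darcy equation reads $\mathbb P(a_n\nabla G(a_n,f_0))=\nabla f_0$. Thus the gradient $Z_n=\nabla G(a_n,f_0)-\mathbb PX_n$ satisfies $\mathbb P(a_nZ_n)\to0$. Since $\alpha\|Z_n\|^2\le\langle\mathbb P(a_nZ_n),Z_n\rangle$, we obtain $\nabla G(a_n,f_0)-X_n\to0$.

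Pairing with $\nabla f_0$ gives the first claim. In the special case, $X_n=a_n^{-1}\nabla f_0$, which gives the second. ∎

## 3. Arbitrary bounded layers: the main theorem

### 3.1. Which hypotheses are used

Let $\Sigma$ be the reflection that changes the sign of the second coordinate. In this section
$$
\nu_1=(e_1+e_2)/\sqrt2,\qquad \nu_2=\Sigma\nu_1 .
$$
We call a network *symmetric* if $\Psi\circ\Sigma=\Psi$. Every $\mathcal F_{\rm all}$-network is symmetric.

The proof uses only the boundedness and the symmetry of $\Psi$, and neither can be omitted. If the unbounded layer $L$ is allowed, the identity
$$
T_au=\tfrac12\big[\Pi(au)+R(a\,Lu-u\,La)\big],\tag{3.1}
$$
where $\Pi$ removes the mean, realises every $p_n(T_a)Rf$ on smooth inputs. If the Riesz transforms are allowed, (5.3) below does the same with bounded layers.

### 3.2. Statements

For a network $N$ with inputs $(a,f)$, put
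$$
\operatorname{err}(N)=\sup_{a\in\mathcal A\cap C^\infty}|\langle N(a,f_0)-G(a,f_0),f_0\rangle| .
$$

**Proposition 3.1 (Confusion of laminates).** *Let $N$ be a symmetric multiplier network or a symmetric Lipschitz network with inputs $(a,f)$. For every measurable $A\colon\mathbb T^m\to[\alpha,\beta]$ and all $\omega,\omega'\in\{\nu_1,\nu_2\}^m$,*
$$
\operatorname{err}(N)\ge\frac12\Big|\frac1{\sigma(A,\omega)}-\frac1{\sigma(A,\omega')}\Big| .
$$

**Proposition 3.2 (A common extremal profile).** *Let $0<\theta<1$ and $\delta=\beta-\alpha$, and put*
$$
\omega=(\nu_1,\nu_1,\nu_2,\nu_2),\qquad\omega'=(\nu_1,\nu_2,\nu_1,\nu_2).
$$
*There is a measurable $A\colon\mathbb T^4\to\{\alpha,\beta\}$ such that*
$$
\sigma(A,\omega)=\sigma_-:=\alpha+\frac{2\theta\alpha\delta}{2\alpha+(1-\theta)\delta},\qquad
\sigma(A,\omega')=\sigma_+:=\beta-\frac{2(1-\theta)\beta\delta}{2\beta-\theta\delta}.
$$

The numbers $\sigma_\pm$ are the planar Hashin–Shtrikman bounds for a volume fraction $\theta$ of the phase $\beta$.

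**Theorem 3.3.** *Every symmetric multiplier network and every symmetric Lipschitz network with inputs $(a,f)$ satisfies $\operatorname{err}(N)\ge\gamma_2$.*

By (2.1), this gives both lower bounds in Theorem B.

### 3.3. Proofs

We use the finite form of Gallai's theorem [GRS, Chapter 2]. For every finite $F\subset\mathbb Z^2$ and every $C\ge1$ there is $W$ with the following property. Whenever a lattice square of side $W$ is coloured with $C$ colours, it contains a monochromatic set $u+\tau F$, with $u\in\mathbb Z^2$ and $\tau$ a positive integer. If $0,e_1\in F$, then $u$ lies in the square and $\tau\le W$.

**Lemma 3.4 (Choice of frequencies).** *For all positive integers $m,D,C$ there is $W_m$ such that every colouring $\phi$ of $\mathbb Z^2$ with $C$ colours admits $u^1,\dots,u^m\in\mathbb Z^2$, of length at most $W_m$, with the following properties.*

1. *$|u^1|\ge D$, $\ |u^{i+1}|\ge D|u^i|$, and $\big|u^i/|u^i|-\nu_1\big|\le1/D$.*
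2. *Let $l=\sum_{t<i}p_t\Sigma^{\epsilon_t}u^t$ with integers $|p_t|\le D$ and $\epsilon_t\in\{0,1\}$, and let $p$ be an integer with $0<|p|\le D$. Then $l/p\in\mathbb Z^2$ and $\phi(u^i+l/p)=\phi(u^i)$.*

*Proof.* We use induction on $m$, with $D$ and $C$ fixed. For $m=1$ any vector satisfying (1) will do.

Given $W_{m-1}$, let
$$
F=\{l\in\mathbb Z^2:|l|\le D!\,mD\,W_{m-1}\},
$$
and let $W$ be given by Gallai's theorem for $F$ and $C$. Fix a square of side $W$ so far out along $\nu_1$ that all its points $u$ satisfy
$$
|u|\ge D\cdot D!\,W\,W_{m-1},\qquad \big|u/|u|-\nu_1\big|\le1/D .
$$
The square does not depend on $\phi$. Let $W_m$ be the largest length of a point in it.

Choose a monochromatic set $u^m+\tau F$ in the square, and put $s=D!\,\tau$. Apply the induction hypothesis to the colouring $w\mapsto\phi(sw)$. This gives $\tilde u^1,\dots,\tilde u^{m-1}$, and we set $u^i=s\tilde u^i$ for $i<m$.

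Property (1) holds because $s\le D!\,W$. Property (2) for $i<m$ is inherited from the induction hypothesis. For $i=m$ we have $l=s\tilde l$ with $\tilde l\in\mathbb Z^2$ and $|\tilde l|\le mDW_{m-1}$. Hence $l/p=\tau(D!/p)\tilde l\in\tau F$, as required. ∎

*Proof of Proposition 3.1.* By the continuity of $\sigma$, we may assume that $A$ is smooth.

*The colouring.* For each $n$, partition the bounded set $\Psi(\mathbb Z^2)$ into finitely many cells of diameter at most $1/n$. Colour $w\in\mathbb Z^2$ by the list of the cells containing $\Psi(je_1+pw)$, for $|j|,|p|\le n$. Let $u_n^1,\dots,u_n^m$ be given by Lemma 3.4 with $D=n$. For $l$ and $p$ as in that lemma and $|j|\le n$,
$$
|\Psi(je_1+pu_n^i+l)-\Psi(je_1+pu_n^i)|\le1/n .\tag{3.2}
$$

*The lifted symbols.* For $\epsilon\in\{0,1\}^m$ define $\iota_n^\epsilon\colon\mathbb Z^{1+m}\to\mathbb Z^2$ by
$$
\iota_n^\epsilon(j,p_1,\dots,p_m)=je_1+\sum_tp_t\Sigma^{\epsilon_t}u_n^t .
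$$
These maps are asymptotically injective by property (1).

Fix $\xi=(j,p_1,\dots,p_m)$. If all $p_t$ vanish, then $\Psi(\iota_n^\epsilon\xi)=\Psi(je_1)$ for every $\epsilon$. Otherwise let $i$ be the largest index with $p_i\ne0$. Since $\Psi\circ\Sigma=\Psi$ and $\Sigma e_1=e_1$,
$$
\Psi(\iota_n^\epsilon\xi)=\Psi\Big(je_1+p_iu_n^i+\sum_{t<i}p_t\Sigma^{\epsilon_t+\epsilon_i}u_n^t\Big).
$$
For large $n$, (3.2) shows that this is within $1/n$ of $\Psi(je_1+p_iu_n^i)$, which does not involve $\epsilon$. After passing to a diagonal subsequence, the functions $\Psi\circ\iota_n^\epsilon$ therefore converge pointwise to one limit, common to all $\epsilon$.

*Comparison.* Put
$$
a_n^\epsilon(x)=A(\Sigma^{\epsilon_1}u_n^1\cdot x,\dots,\Sigma^{\epsilon_m}u_n^m\cdot x).
$$
Apply Lemma 2.1 with inputs $A(y_1,\dots,y_m)$ and $\sqrt2\cos y_0$, and with $\Phi=\sqrt2\cos y_0$. It shows that $\langle N(a_n^\epsilon,f_0),f_0\rangle$ tends to a number $z$ independent of $\epsilon$.

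By Lemma 2.2, $\langle G(a_n^\epsilon,f_0),f_0\rangle\to1/\sigma(A,\omega)$, where $\omega_i=\Sigma^{\epsilon_i}\nu_1$. Hence
$$
|z-1/\sigma(A,\omega)|\le\operatorname{err}(N)
$$
for every $\omega\in\{\nu_1,\nu_2\}^m$, and the triangle inequality finishes the proof. ∎

*Proof of Proposition 3.2.* Put $\theta_-=\theta/2$ and $\theta_+=(1+\theta)/2$. We say that a variable *splits* a number into two values if we replace that number by a step function of the variable, taking those two values and having that number as its mean. Starting from the constant $\theta$, proceed as follows.

1. The variable $y_1$ splits $\theta$ into $\theta_-$ and $\theta_+$. Call the resulting regions $\Omega_-$ and $\Omega_+$.
2. On $\Omega_-$, the variable $y_2$ splits $\theta_-$ into $0$ and $\theta_+$.
3. On $\Omega_+$, the variable $y_3$ splits $\theta_+$ into $\theta_-$ and $1$.
4. The variable $y_4$ splits each remaining value $\theta_\pm$ into $0$ and $1$.

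This gives $\chi\colon\mathbb T^4\to\{0,1\}$ with mean $\theta$. Let $A=\alpha+\delta\chi$.

*The list $\omega$.* For each $c$, the means over $y_4$ and $y_3$ are of the same kind, so they combine into one mean over $(y_3,y_4)$. The same holds for $(y_1,y_2)$. The function $\iint\chi\,dy_3\,dy_4$ takes only the values $0$ and $\theta_+$, the latter on a set of measure $t=\theta/\theta_+$. Therefore
$$
A_0^1=\Big(\frac{1-t}\alpha+\frac t{\alpha+\theta_+\delta}\Big)^{-1}=\alpha+\frac{\theta\alpha\delta}{\alpha+(\theta_+-\theta)\delta},
$$
$$
A_0^2=(1-t)\alpha+t\Big(\frac{1-\theta_+}\alpha+\frac{\theta_+}\beta\Big)^{-1}=\alpha+\frac{\theta\alpha\delta}{\alpha+(1-\theta_+)\delta}.
$$
Since $\theta_+-\theta=1-\theta_+=(1-\theta)/2$, both numbers equal $\sigma_-$.

*The list $\omega'$.* On $\Omega_-$ the function $A$ does not depend on $y_3$, and on $\Omega_+$ it does not depend on $y_2$. Hence the means over $y_2$ and $y_3$ may be taken in either order. We can therefore group the variables as $(y_2,y_4)$, with direction $\nu_2$, and $(y_1,y_3)$, with direction $\nu_1$.

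The function $\iint(1-\chi)\,dy_2\,dy_4$ takes only the values $0$ and $1-\theta_-=(1+(1-\theta))/2$. So the preceding calculation applies with $\alpha$ and $\beta$ exchanged and with $\theta$ replaced by $1-\theta$. It gives $\sigma_+$. ∎

*Proof of Theorem 3.3.* Write $x=\sqrt\alpha$ and $z=\sqrt\beta$, and take $\theta=x/(x+z)$. Then $\theta\delta=x(z-x)$ and $(1-\theta)\delta=z(z-x)$, so
$$
\frac1{\sigma_-}=\frac{2x^2-xz+z^2}{x^2z(x+z)},\qquad \frac1{\sigma_+}=\frac{2z^2-xz+x^2}{xz^2(x+z)} .
$$
Their difference is
$$
\frac{(z-x)^3}{x^2z^2(x+z)}=2\gamma_2 .
$$
Now combine Propositions 3.1 and 3.2. ∎

**Remark 3.5 (A check).** For $\alpha=1$ and $\beta=4$ we have $\rho=\theta=\frac13$ and $\gamma_2=\frac1{24}$. The two laminates have conductivities $\frac32$ and $\frac{12}7$, whose reciprocals differ by $\frac1{12}$.

## 4. Heat layers: what smoothing costs

**Proposition 4.1.** *Let $N$ be a network whose layers $\psi(L)$ satisfy $|\psi(\lambda)|\le C/(1+\lambda)$. Let its inputs be $a$, $f$ and finitely many fixed smooth functions. Then its worst-case error over smooth $a\in\mathcal A$, with $f=f_0$, is at least $\gamma_1$ in $L^2$ and at least $\gamma_0$ in $\dot H^1$.*

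This covers $\mathcal F_{\rm heat}$ and $\mathcal F_{\rm mix}$, and gives the lower bounds in Theorem A.

*Proof.* We lift to $\mathbb T^d\times\mathbb T$ by the maps $(l,p)\mapsto l+pne_c$, $c=1,2$. The datum and the fixed channels are functions of the first variable. The coefficient is $A(nx_c)$, where $A$ is a trigonometric polynomial with values in $[\alpha,\beta]$. We use Lemma 2.2 with $\nu_c=e_c$.

*The $L^2$ bound.* For both values of $c$, the lifted symbols tend to $\psi(|l|^2)\mathbf 1_{p=0}$. By Lemma 2.1, the two limits of $\langle N,f_0\rangle$ agree. By Lemma 2.2, the two limits of $\langle G,f_0\rangle$ are $\int A^{-1}$ and $(\int A)^{-1}$.

Let $A$ run through the Fejér means of a step function with values $\alpha,\beta$ and mean $\sqrt{\alpha\beta}$. The difference of the last two limits then tends to
$$
\frac{\alpha+\beta-\sqrt{\alpha\beta}}{\alpha\beta}-\frac1{\sqrt{\alpha\beta}}=2\gamma_1 .
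$$
By (2.1), the worst-case error is at least half of this.

*The $\dot H^1$ bound.* Take $a_n=A(nx_1)$. Every channel has the form $H_n(x,nx_1)$, where $H_n(x,y)$ is smooth and is a trigonometric polynomial in $y$ of degree bounded independently of $n$.

We claim that $H_n=H_\infty+O(n^{-2})$ in every $C^k$ norm, for some $H_\infty$ independent of $n$. This holds for the inputs and is preserved by products and affine maps. A layer acts on the component $p=0$ as the fixed operator $\psi(L)$. For $p\ne0$,
$$
|\psi(|l+pne_1|^2)|\le\frac{2C(1+|l|^2)}{1+n^2},
$$
so these components become $O(n^{-2})$ in every Sobolev norm. This proves the claim.

In particular, the output is $H_\infty(x,nx_1)$ up to an error $O(1/n)$ in $\dot H^1$. If $H_\infty$ depends on $y$, its $\dot H^1$ norm tends to infinity, and so does the error of the network. Otherwise the gradient of the output converges strongly in $L^2$.

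By Lemma 2.2, $\nabla G(a_n,f_0)$ is the sum of a strongly convergent sequence and
$$
\Big(A(nx_1)^{-1}-\int A^{-1}\Big)\nabla f_0 .
$$
This last term tends weakly to zero, and its norm tends to the standard deviation of $1/A$. The worst-case error is therefore at least that standard deviation. It tends to $\gamma_0$ along the Fejér means of a step function that takes the values $\alpha$ and $\beta$ on sets of equal measure. ∎

## 5. Realisations: heat layers, wave layers and coordinates

### 5.1. Low-pass layers and one step

Call $\psi(L)$ *low-pass* if $\psi$ vanishes at all but finitely many integers.

**Lemma 5.1.** *Every low-pass layer is a limit of $\mathcal F_{\rm heat}$-layers in the norm of operators from $L^1$ to $C^1$.*

The proof is in the appendix. In the networks below, every product either multiplies an $L^\infty$ channel by an $L^2$ channel, or multiplies two $L^2$ channels and is followed by a low-pass layer. The corresponding norms are bounded uniformly for $a\in\mathcal A$ and $\|f\|\le1$. Lemma 5.1 therefore lets us use low-pass layers, including $I-\Pi$, at an arbitrarily small uniform cost.

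Let $Q_r$ be the projection onto the frequencies $0<|k|\le r$. Let $\|f\|\le1$, and put $u=Q_rRf$ and $M_n=\max_{[\alpha,\beta]}|p_n|$. We have $\|Rf-u\|_1\le1/r$, and $\|w-Q_rw\|\le\|w\|_1/r$ for mean-zero $w$. Hence (1.1) gives
$$
\|G(a,f)-p_n(T_a)u\|_1\le\gamma_n+\frac{M_n}r,\qquad
\|G(a,f)-Q_rp_n(T_a)u\|\le\gamma_n+\frac{2M_n}r .\tag{5.1}
$$

*Proof of the upper bounds in Theorem A.* The first inequality in (5.1), with $n=0$, gives $\mathcal E_{\dot H^1}(\mathcal F_{\rm heat})\le\gamma_0$.

For the $L^2$ bound, let $k$ be a frequency of $u$, let $\mu$ be a frequency of $a$, and put $k'=k+\mu$. For $k'\neq0$, the multiplier of $T_au$ is
$$
\frac{k\cdot k'}{|k'|^2}=\frac12\Big(1+\frac{|k|^2-|\mu|^2}{|k'|^2}\Big).
$$
This is (3.1). If $|k|,|k'|\le r$, then $|\mu|\le2r$. So for every $a\in\mathcal A$,
$$
Q_rT_au=\tfrac12Q_r(au)+\tfrac12Q_rR\big(a\,Lu-u\,LQ_{2r}a\big).\tag{5.2}
$$
Since $Lu=Q_rf$, only low-pass layers occur. Now apply the second inequality in (5.1) with $n=1$, and let $r\to\infty$. ∎

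### 5.2. The product defect of a wave layer

Put $\Lambda=\sqrt L$, with $\Lambda^{-1}1=0$, and let $C_s=\cos(s\Lambda)$ and $S_s=\sin(s\Lambda)$. For $h\in L^2$ and a trigonometric polynomial $u$, define
$$
V(h,u)=-\Lambda^{-1}\operatorname{div}(h\nabla u)
$$
and
$$
W_s(h,u)=\Pi\,\frac{S_s(u\,C_sh)-C_s(u\,S_sh)}s+\Lambda^{-1}\Big[\frac{h\,Lu}2+\frac{C_s(u\,C_sh)+S_s(u\,S_sh)-uh}{s^2}\Big].
$$
Note that $V(a,u)=\Lambda T_au$. The next estimate plays the role of the heat-defect estimate of [Han]. It requires no derivative of $h$.

**Lemma 5.2 (Wave consistency).** *For every $s>0$,*
$$
\|W_s(h,u)-V(h,u)\|\le\frac{s^2}4\,\|h\|\sum_k|k|^4|\hat u_k| .
$$

*Proof.* Both expressions have mean zero. Let $k$ be a frequency of $u$ and $\mu$ a frequency of $h$, with $k'=k+\mu\ne0$. Put $\zeta=|k'|-|\mu|$, so that $|\zeta|\le|k|$. The multiplier of $V$ is
$$
\frac{k\cdot k'}{|k'|}=\zeta+\frac{|k|^2-\zeta^2}{2|k'|}.
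$$
By the addition formulas, the multiplier of $W_s$ is
$$
\frac{\sin s\zeta}s+\frac1{|k'|}\Big(\frac{|k|^2}2+\frac{\cos s\zeta-1}{s^2}\Big).
$$
They differ by at most $s^2|k|^3/6+s^2|k|^4/24\le s^2|k|^4/4$, uniformly in $\mu$. Apply Parseval's identity in $\mu$ and the triangle inequality in $k$. ∎

### 5.3. Two steps

*Proof of the upper bounds in Theorem B.* Fix $r$, and consider the operators
$$
V_a=V(a,Q_r\,\cdot),\qquad W_a=W_s(a,Q_r\,\cdot)
$$
on $L^2$. We have $\|V_a\|\le\beta r$. By Lemma 5.2, $\|W_a-V_a\|\to0$ as $s\to0$, uniformly over $\mathcal A$.

The operator $W_a$ is a linear combination of maps
$$
w\mapsto\psi_1(L)\big[\psi_2(L)a\cdot\psi_3(L)w\big].
$$
Here $\psi_1(L)$ is a composition of available layers, $\psi_2(L)\in\{I,C_s,S_s\}$, and $\psi_3(L)\in\{Q_r,LQ_r\}$. The $L^2$ adjoint of such a map is obtained by exchanging $\psi_1$ and $\psi_3$. Hence both $W_a$ and $W_a^*$ are networks of the kind described after Lemma 5.1.

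Let $u=Q_rRf$. Since $T_au=\Lambda^{-1}V_au$, the network $\Lambda^{-1}W_au$ approximates $T_au$ in $\dot H^1$. The first inequality in (5.1), with $n=1$, then gives $\mathcal E_{\dot H^1}(\mathcal F_{\rm wave})\le\gamma_1$.

Write $\langle\cdot,\cdot\rangle_1$ for the inner product of $\dot H^1$. For $\varphi$ in the range of $Q_r$,
$$
\langle T_a^2u,\varphi\rangle_1=\langle T_au,T_a\varphi\rangle_1=\langle V_au,V_a\varphi\rangle=\langle RV_a^*V_au,\varphi\rangle_1 .
$$
The range of $V_a^*$ lies in that of $Q_r$, so
$$
Q_rT_a^2u=RV_a^*V_au .
$$
The network $RW_a^*W_au$ approximates this function uniformly in $L^2$. Together with (5.2), we can thus approximate $Q_rp_2(T_a)u$ as closely as we wish. The second inequality in (5.1), with $n=2$ and $r\to\infty$, gives $\mathcal E_{L^2}(\mathcal F_{\rm wave})\le\gamma_2$.

Since $\mathcal F_{\rm wave}\subset\mathcal F_{\rm all}$, Theorem 3.3 completes the proof of Theorem B. ∎

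The construction also explains the number two. Lemma 5.2 needs one slowly varying factor. The datum supplies it for the first application of $T_a$, and the test function supplies it for the last. In $T_a^3$ the middle application has no such factor.

### 5.4. Proof of Theorem C

Let $\mathcal R_j=\partial_j\Lambda^{-1}$ be the Riesz transforms. On mean-zero functions in $L^2$,
$$
B_a:=\Lambda T_a\Lambda^{-1}=-\sum_j\mathcal R_j\,a\,\mathcal R_j,\qquad p_n(T_a)Rf=\Lambda^{-1}p_n(B_a)\Lambda^{-1}f .\tag{5.3}
$$
From $\sin^2x_j+\cos^2x_j=1$ we get, for every $h\in L^2$,
$$
\mathcal R_jh=V(h\sin x_j,\cos x_j)-V(h\cos x_j,\sin x_j).
$$
Replace $V$ by $W_s$ in this formula. The result is a network, because $L\cos x_j=\cos x_j$ and $L\sin x_j=\sin x_j$. By Lemma 5.2 it differs from $\mathcal R_j$ by at most $s^2/2$ in operator norm on $L^2$. Replacing $\Pi$ by $I-e^{-tL}$, with $t$ large depending on $s$, adds an arbitrarily small error.

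We obtain $\mathcal F_{\rm wave}$-networks $\tilde B_a$ that converge to $B_a$ in operator norm, uniformly over $\mathcal A$. Evaluate
$$
N(a,f)=\Lambda^{-1}p_n(\tilde B_a)\Lambda^{-1}f
$$
by Horner's rule, which uses $n$ applications of $\tilde B_a$. Since $\Lambda^{-1}\colon L^2\to\dot H^1$ has norm one, (1.1) and (5.3) bound the error by $(\gamma_n+o(1))\|f\|$. This is at most $\varepsilon\|f\|$ once $\tilde B_a$ is close enough to $B_a$. ∎

## 6. Conclusions and limitations

On $\mathbb T^d$ with $d\ge2$, some restriction on the coefficient beyond ellipticity is necessary for arbitrarily accurate emulation from the inputs $(a,f)$, whichever bounded functions of the Laplacian are used. Without one, the optimal $L^2$ error is that of one preconditioned step for heat layers, and that of two steps for arbitrary bounded layers. In each case the matching lower bound is half the gap between the reciprocals of two classical bounds for composites: the harmonic and arithmetic means in the first case, and the Hashin–Shtrikman bounds in the second.

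Two questions remain. The first is the exact value of $\mathcal E_{\dot H^1}(\mathcal F_{\rm all})$ in the interval $[\gamma_2,\gamma_1]$. The second concerns unbounded symbols. If a root $L^{1/j}$ is added to $\mathcal F_{\rm all}$, the limit disappears on smooth inputs, by composition and (3.1). We do not know whether it persists for symbols that grow more slowly than every power.

## Appendix. Two auxiliary proofs

*Proof of Lemma 2.1 for Lipschitz networks.* For $h_n\in L^2(\mathbb T^d)$ and $H\in L^2(\mathbb T^M)$, write $h_n\leadsto H$ if for every $\eta>0$ there is a real trigonometric polynomial $P$ with
$$
\|H-P\|<\eta,\qquad\limsup_n\|h_n-P^{[n]}\|<\eta .
$$
By uniform approximation, $H^{[n]}\leadsto H$ for every continuous $H$.

A layer preserves this relation, with its limit symbol acting on $H$. Indeed, the layer and its limit are bounded on $L^2$, and the symbols converge on the finitely many frequencies of $P$.

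A Lipschitz function $\varphi$ of several channels also preserves the relation. It is Lipschitz on $L^2$, and for a tuple $P$ of polynomials we have $\varphi(P^{[n]})=\varphi(P)^{[n]}$ with $\varphi(P)$ continuous.

By induction, $N(H^{[n]})\leadsto N_\infty(H)$. Since $\int(P\Phi)^{[n]}\to\int P\Phi$ and $\|\Phi^{[n]}\|\le\|\Phi\|_\infty$, the pairings converge. ∎

*Proof of Lemma 5.1.* On the compact set $\{0\}\cup\{e^{-\lambda}:\lambda=0,1,2,\dots\}$, consider the function that sends $e^{-\lambda}$ to $e^\lambda\psi(\lambda)$ and $0$ to $0$. It is continuous, so some polynomial $P$ approximates it to within any given $\eta>0$.

Then $\tilde\psi(\lambda)=e^{-\lambda}P(e^{-\lambda})$ belongs to $\mathcal F_{\rm heat}$, and
$$
\sum_{k\in\mathbb Z^d}(1+|k|)\,|\tilde\psi(|k|^2)-\psi(|k|^2)|\le\eta\sum_{k\in\mathbb Z^d}(1+|k|)e^{-|k|^2}.
$$
The left side bounds the norm of $\tilde\psi(L)-\psi(L)$ from $L^1$ to $C^1$. ∎
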